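# On elementwise perturbation of covariance matrix transformations

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The main theorem of Battey (2019) asserts that a matrix transformation with bounded divided differences preserves the elementwise convergence rate of a covariance estimator as the dimension grows. We cannot give a simpler proof of that statement at full strength, because it is false. A two-by-two calculation refutes it for every nonaffine transformation, including the logarithm and the inverse. Two replacements are proved by short arguments that avoid complex analysis. The first identifies a missing term, the elementwise norm of the squared error matrix. For localized population eigenvectors and bounded spectra, it gives a necessary and sufficient condition for the rate to be preserved. The second keeps the original hypotheses and shows that the error can grow by a factor of the order of the dimension, and by no more.

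*Some key words*: Concentration matrix; Counterexample; Divided difference; Elementwise consistency; Matrix logarithm; Sparsity.

## 1. INTRODUCTION

A $p\times p$ covariance matrix $\Sigma^*$ may become sparse after a function $f$ is applied to its eigenvalues. Battey (2019) proposed to exploit this by transforming a pilot estimator $\hat\Sigma^+$, thresholding as in Bickel & Levina (2008), and transforming back. Thresholding requires every entry of $f(\hat\Sigma^+)$ to be accurate, even when $p$ exceeds the sample size $n$. Theorem 1 of that paper asserts that such accuracy is inherited from $\hat\Sigma^+$. We show that it need not be, and establish what holds instead.

We know of no earlier correction or alternative proof of the theorem, but the obstruction is familiar in operator theory. The closest work is Brown (2014, Theorem 2.1). There, if bounded sequences of self-adjoint operators $H_j$ and $f(H_j)$ converge weakly to $H$ and $f(H)$, with $f$ continuous and strictly convex, then $H_j$ converges strongly. Our counterexample is a finite-dimensional relative of the construction behind Brown's Corollary 2.7, and inequality (5) below is a quantitative analogue of his theorem.

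In statistics, row-sum conditions for elementwise estimation of concentration matrices appear in Cai et al. (2011) and Ravikumar et al. (2011). Ren et al. (2015) showed that the attainable elementwise rate for such matrices depends on their sparsity. Entries of functions of sample covariance matrices were studied by O'Rourke et al. (2011). None of these results is used in our proofs.

For a matrix $A$, write $\|A\|_{\max}=\max_{u,v}|A_{uv}|$ and $\|A\|_\infty=\max_u\sum_v|A_{uv}|$, and let $\|A\|_{\rm op}$ and $\|A\|_{\rm F}$ be the spectral and Frobenius norms. The triangle inequality gives

$$
\|XAX^{\rm T}\|_{\max}\le\|X\|_\infty^2\|A\|_{\max}. \tag{1}
$$

The coordinate vectors are $e_1,\dots,e_p$. The matrices $\Sigma^*$ and $\hat\Sigma^+$ are symmetric and positive definite, with eigenvalues $\lambda_v^*$ and $\hat\lambda_u$ and orthonormal eigenvectors $\xi_v^*$ and $\hat\xi_u$. We put $\Xi^*=(\xi_1^*,\dots,\xi_p^*)$.

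Throughout, $f$ is real and twice continuously differentiable on $(0,\infty)$. Its divided differences are

$$
f[a,b]=\frac{f(b)-f(a)}{b-a},\qquad f[a,b,x]=\frac{f[a,x]-f[a,b]}{x-b},
$$

extended by continuity to coincident arguments. By the mean value theorem for divided differences, they are values taken by $f'$ and $f''/2$, respectively, on the interval spanned by their arguments. Rearranging the definitions gives Newton's interpolation formula,

$$
f(x)=f(a)+f[a,b](x-a)+(x-a)f[a,b,x](x-b). \tag{2}
$$

## 2. ELEMENTWISE ERROR ON A TRANSFORMED SCALE

### 2.1. General discussion

Let $E=\hat\Sigma^+-\Sigma^*$ and $D=f(\hat\Sigma^+)-f(\Sigma^*)$ be the errors on the two scales, and put

$$
\varepsilon=\|E\|_{\max},\qquad d=\|D\|_{\max},\qquad \eta=\|E^2\|_{\max}=\max_u\|Ee_u\|_2^2 .
$$

The last equality follows from the Cauchy–Schwarz inequality.

Theorem 1 of Battey (2019) has the following hypotheses. They are stated there in terms of a sum of residues, which for analytic $f$ is the divided difference below.

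*Condition* 1. As $n,p\to\infty$, the eigenvalues of $\Sigma^*$ and $\hat\Sigma^+$ stay bounded away from zero, and $K=\max_{u,v}|f[\hat\lambda_u,\lambda_v^*]|$ stays bounded.

The asserted conclusions are that $\varepsilon\to0$ implies $d\to0$, and that $d\asymp\varepsilon$.

### 2.2. A counterexample

For $p\ge3$, let $z=(p-1)^{-1/2}(0,1,\dots,1)^{\rm T}$, a unit vector orthogonal to $e_1$.

**THEOREM 1.** *If $f$ is not affine, there are sequences $\Sigma^*$ and $\hat\Sigma^+$ satisfying Condition 1 for which $\varepsilon\to0$ while $d$ stays bounded away from zero. The matrix $\Sigma^*$ can be a fixed multiple of the identity.*

*Proof.* A continuous function that preserves midpoints is affine, so there are constants $0<b<m$ with $f(m+b)+f(m-b)\ne2f(m)$. Take

$$
\Sigma^*=mI,\qquad \hat\Sigma^+=mI+b(e_1z^{\rm T}+ze_1^{\rm T}).
$$

The matrix $\hat\Sigma^+$ has eigenvectors $(e_1\pm z)/\sqrt2$ with eigenvalues $m\pm b$, and its other eigenvalues equal $m$. These three values do not depend on $p$, so Condition 1 holds. Now $\varepsilon=b(p-1)^{-1/2}\to0$, whereas

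$$
D_{11}=\tfrac12\{f(m+b)+f(m-b)\}-f(m)
$$

is a nonzero constant. $\square$

With $m=1$ and $b=1/2$, we obtain $D_{11}=\frac12\log(3/4)$ for the logarithm and $D_{11}=1/3$ for the inverse. Corollaries 1 and 2 of Battey (2019) therefore fail.

In this example $f(\Sigma^*)$ is diagonal, and a threshold tending to zero eventually retains the erroneous entry. On the logarithmic scale, the back-transformed estimator of $I$ then has an eigenvalue at most $(3/4)^{1/2}$. Thus Corollary 3 of that paper and the consistency assertion of its Theorem 2 also fail.

*Remark* 1. The original proof breaks at its final step, where the quadruple sum in its equation (3) is controlled by treating eigenvector entries as being of order $1/p$. It is the squared entries that average $1/p$, and Theorem 1 shows that cancellation cannot supply the missing bound.

### 2.3. A corrected perturbation theorem

In the counterexample each entry of $E$ is small, but its first column has length $b$, so that $\eta=b^2$. The next theorem accounts for this term. Define

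$$
\kappa=\|\Xi^*\|_\infty\|\Xi^{*\rm T}\|_\infty ,
$$

for any choice of orthonormal eigenbasis. If $\Sigma^*$ is block diagonal after a permutation, with blocks of size at most $\ell$, one can take $\kappa\le\ell$. Indeed, the rows and columns of $\Xi^*$ can then be chosen to be unit vectors with at most $\ell$ nonzero entries. Nothing is assumed about the eigenvectors of $\hat\Sigma^+$.

**THEOREM 2.** *Suppose that $0\le k_1\le|f'|\le K_1$ and $0\le k_2\le|f''|/2\le K_2$ on an interval containing the eigenvalues of $\Sigma^*$ and $\hat\Sigma^+$. Then, for every $p$,*

$$
d\le\kappa^2(K_1\varepsilon+K_2\eta), \tag{3}
$$

$$
k_1\varepsilon\le\kappa^2(d+K_2\eta), \tag{4}
$$

$$
k_2\eta\le\kappa^2(d+K_1\varepsilon). \tag{5}
$$

*Proof.* First let $\Sigma^*$ be diagonal, so that $(\hat\Sigma^+-\lambda_u^*I)e_u=Ee_u$. In (2) put $a=\lambda_u^*$ and $b=\lambda_v^*$, substitute $\hat\Sigma^+$ for $x$, and take the $(u,v)$ entry. With $h(x)=f[\lambda_u^*,\lambda_v^*,x]$, this gives

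$$
D_{uv}=f[\lambda_u^*,\lambda_v^*]E_{uv}+(Ee_u)^{\rm T}h(\hat\Sigma^+)(Ee_v). \tag{6}
$$

The first term on the right has modulus between $k_1|E_{uv}|$ and $K_1|E_{uv}|$. The eigenvalues of $h(\hat\Sigma^+)$ are values of $f''/2$, and they have a common sign if $k_2>0$. Hence the second term has modulus at most $K_2\eta$, and at least $k_2\|Ee_u\|_2^2$ when $u=v$. Bounding each term of (6) by the other two and maximizing over the indices gives (3)–(5) with $\kappa=1$.

In general, apply this case after the change of basis $A\mapsto\Xi^{*\rm T}A\Xi^*$, which commutes with $f$ and with squaring. By (1), changing basis and changing back cost factors of at most $\|\Xi^{*\rm T}\|_\infty^2$ and $\|\Xi^*\|_\infty^2$, whose product is $\kappa^2$. $\square$

The first term on the right of (6) is the classical Daleckii–Krein derivative (Bhatia, 1997, § V.3), and the second is its exact remainder.

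**COROLLARY 1.** *Suppose that $\kappa$ is bounded and that both spectra lie in a fixed compact interval $J\subset(0,\infty)$.*

(i) *If $\varepsilon\to0$ and $\eta\to0$, then $d\to0$. If $\eta=O(\varepsilon)$, then $d=O(\varepsilon)$.*

(ii) *If $f''$ has no zero in $J$, these conditions on $\eta$ are necessary: $\varepsilon\to0$ and $d\to0$ imply $\eta\to0$, and $d=O(\varepsilon)$ implies $\eta=O(\varepsilon)$.*

(iii) *If $f'$ has no zero in $J$ and $\eta=o(\varepsilon)$, then $d\asymp\varepsilon$.*

*Proof.* Part (i) follows from (3), part (ii) from (5), and part (iii) from (3) and (4). $\square$

All three parts apply to the logarithm and the inverse. For these two functions the upper bound holds under a weaker requirement on $\Sigma^*$.

**PROPOSITION 1.** *Let both spectra lie in $[\alpha,\infty)$, where $\alpha>0$, and put $w=\sup_{t\ge0}(\alpha+t)\|(\Sigma^*+tI)^{-1}\|_\infty$. Then*

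$$
\|(\hat\Sigma^+)^{-1}-(\Sigma^*)^{-1}\|_{\max}\le w^2\Big(\frac{\varepsilon}{\alpha^2}+\frac{\eta}{\alpha^3}\Big),\qquad
\|\log\hat\Sigma^+-\log\Sigma^*\|_{\max}\le w^2\Big(\frac{\varepsilon}{\alpha}+\frac{\eta}{2\alpha^2}\Big).
$$

*Proof.* Let $G=(\Sigma^*+tI)^{-1}$ and $\hat G=(\hat\Sigma^++tI)^{-1}$. The identities $G-\hat G=GE\hat G=\hat GEG$ give $G-\hat G=G(E-E\hat GE)G$. Since $\|E\hat GE\|_{\max}\le\eta/(\alpha+t)$, inequality (1) yields

$$
\|G-\hat G\|_{\max}\le w^2\{\varepsilon(\alpha+t)^{-2}+\eta(\alpha+t)^{-3}\}.
$$

For the inverse, set $t=0$. For the logarithm, integrate over $t$, using $\log x=\int_0^\infty\{(1+t)^{-1}-(x+t)^{-1}\}\,{\rm d}t$. $\square$

The spectral decomposition shows that $w\le\kappa$. Moreover, whatever the eigenvectors, $w\le1$ if $\Sigma^*_{uu}-\sum_{v\ne u}|\Sigma^*_{uv}|\ge\alpha$ for every $u$. This is the bound of Varah (1975): at a coordinate $u$ maximizing $|x_u|$, the vector $(\Sigma^*+tI)x$ has an entry of modulus at least $(\alpha+t)|x_u|$.

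### 2.4. The sharp bound under the original hypotheses

Under Condition 1 alone, the asserted upper bound is true after multiplication by $p$.

**THEOREM 3.** (i) *Let $k$ and $K$ be the minimum and maximum of $|f[\hat\lambda_u,\lambda_v^*]|$ over $u$ and $v$. Then*

$$
k\varepsilon/p\le d\le Kp\,\varepsilon .
$$

(ii) *Unless $f$ is a polynomial of degree at most two, there are sequences satisfying Condition 1, with spectra in a fixed finite set, for which $\varepsilon\asymp\eta\asymp1/p$ while $d$ stays bounded away from zero.*

*Proof.* Part (i) is the classical Hilbert–Schmidt argument (see Birman & Solomyak, 2003). We have

$$
\hat\xi_u^{\rm T}D\xi_v^*=\{f(\hat\lambda_u)-f(\lambda_v^*)\}\hat\xi_u^{\rm T}\xi_v^*=f[\hat\lambda_u,\lambda_v^*]\,\hat\xi_u^{\rm T}E\xi_v^* .
$$

Squaring and summing gives $k\|E\|_{\rm F}\le\|D\|_{\rm F}\le K\|E\|_{\rm F}$. Now use $\|A\|_{\max}\le\|A\|_{\rm F}\le p\|A\|_{\max}$.

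For (ii), fix $m>0$. The function $y\mapsto f[m,m,y]$ is not constant, since otherwise (2) would make $f$ a polynomial of degree at most two. By continuity, it takes different values at some $y_1,y_2\ne m$. For small $b>0$ and $j=1,2$, put

$$
x_j=m-\frac{b^2}{y_j-m},\qquad M_j=\begin{pmatrix}m&b\\ b&x_j+y_j-m\end{pmatrix}.
$$

The trace and determinant show that $M_j$ has eigenvalues $x_j$ and $y_j$, which are positive for small $b$. Hence $f(M_j)=f(x_j)I+f[x_j,y_j](M_j-x_jI)$, and (2) gives

$$
f(M_j)_{11}=f(m)+b^2f[x_j,y_j,m].
$$

As $b\to0$, the last divided difference tends to $f[m,m,y_j]$. We can therefore fix $b$ so that $f(M_1)_{11}\ne f(M_2)_{11}$.

Let $\hat\Sigma^+$ and $\Sigma^*$ act as $M_1$ and $M_2$ on the plane with basis $(e_1,z)$, and as $mI$ on its orthogonal complement. Their eigenvalues lie in a fixed finite set, so Condition 1 holds. Since $M_1$ and $M_2$ differ only in their last entry, $E=\tau zz^{\rm T}$ for a constant $\tau\ne0$. Thus $\varepsilon=|\tau|/(p-1)$ and $\eta=\tau^2/(p-1)$, while $D_{11}=f(M_1)_{11}-f(M_2)_{11}$ is a nonzero constant. $\square$

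Under Condition 1, then, $\varepsilon=o(1/p)$ ensures consistency on the transformed scale, and $\varepsilon=O(1/p)$ does not. The two counterexamples also show that neither new quantity in (3) can be removed. In Theorem 1, $\kappa=1$ and the failure is due to $\eta$. In Theorem 3(ii), $\eta\asymp\varepsilon$ and the failure is due to $\kappa$.

## 3. IMPLICATIONS

### 3.1. A pilot estimator that preserves the rate

Since $\eta\le\|E\|_\infty\varepsilon$, the missing term can be controlled by adding one convex constraint to the projection in Battey (2019, equation (8)). Given an initial estimator $\hat\Sigma^{\rm P}$ and constants $0<\alpha<\beta$, let $\hat\Sigma^+$ minimize $\|\hat\Sigma^{\rm P}-\Sigma\|_{\max}$ over the compact set

$$
\mathcal C=\{\Sigma:\Sigma=\Sigma^{\rm T},\ \Sigma\succeq\alpha I,\ \|\Sigma\|_\infty\le\beta\}.
$$

**COROLLARY 2.** *If $\Sigma^*\in\mathcal C$, and $K_1$ and $K_2$ are as in Theorem 2 for the interval $[\alpha,\beta]$, then*

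$$
d\le2\kappa^2(K_1+2\beta K_2)\|\hat\Sigma^{\rm P}-\Sigma^*\|_{\max}.
$$

*Proof.* Matrices in $\mathcal C$ have spectra in $[\alpha,\beta]$. Minimality and the triangle inequality give $\varepsilon\le2\|\hat\Sigma^{\rm P}-\Sigma^*\|_{\max}$, and the row-sum constraint gives $\eta\le2\beta\varepsilon$. Apply (3). $\square$

For the logarithm and the inverse, Proposition 1 allows $w$ in place of $\kappa$. For Gaussian data with bounded variances and $(\log p)/n\to0$, the sample covariance matrix $S_n$ has elementwise error $O_{\rm pr}[\{(\log p)/n\}^{1/2}]$ (Bickel & Levina, 2008). With $\alpha$ and $\beta$ fixed and $\kappa$ bounded, Corollary 2 transfers this rate to the transformed scale, even when $p\gg n$. These assumptions restrict $\Sigma^*$ on its original scale, so the conclusion is narrower than the one originally asserted.

### 3.2. Estimation in the spectral norm

The remaining steps are standard. Suppose that $F=f(\Sigma^*)$ satisfies $\max_u\sum_v|F_{uv}|^q\le s$, where $0\le q<1$ and $0^0=0$. Form $\tilde F$ by setting to zero the entries of $f(\hat\Sigma^+)$ of modulus at most $\nu$, where $\nu\ge2d$.

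A deleted entry has error $|F_{uv}|\le3\nu/2$, and a retained entry has error at most $\nu/2<|F_{uv}|$. Each error is therefore at most $|F_{uv}|^q(3\nu/2)^{1-q}$. As in Bickel & Levina (2008), it follows that

$$
\Delta=\|\tilde F-F\|_{\rm op}\le\|\tilde F-F\|_\infty\le s(3\nu/2)^{1-q}.
$$

For $f=\log$, the identity $e^X-e^Y=\int_0^1e^{tX}(X-Y)e^{(1-t)Y}\,{\rm d}t$ and Weyl's inequality then give

$$
\|\exp(\pm\tilde F)-(\Sigma^*)^{\pm1}\|_{\rm op}\le\|(\Sigma^*)^{\pm1}\|_{\rm op}\,\Delta e^{\Delta}.
$$

The pilot of § 3.1 thus yields spectral norm consistency if $\nu$ is at least twice the bound in Corollary 2 with probability tending to one, and $s\nu^{1-q}\to0$.

## 4. EXAMPLES

### 4.1. The sample covariance matrix

The failure also occurs for ordinary estimators. Let $S_n=n^{-1}\sum_iX_iX_i^{\rm T}$ for independent $X_i\sim N(0,I)$, and take $n=2p$ and $\hat\Sigma^+=S_n$. Then $\varepsilon\to0$ in probability.

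The singular values of an $n\times p$ standard Gaussian matrix lie within $p^{1/2}+t$ of $n^{1/2}$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). The spectrum of $S_n$ therefore lies in $[1/16,4]$ with probability tending to one, which gives the bounds in Condition 1.

Conditionally on the first coordinates of the observations, $\sum_{v\ge2}(S_n)_{1v}^2$ is distributed as $(S_n)_{11}\chi^2_{p-1}/n$. Hence $\eta\ge1/2-o_{\rm pr}(1)$. By (5) with $\kappa=1$, neither $\log S_n$ nor $S_n^{-1}$ is elementwise consistent.

### 4.2. The shrinkage pilot

Keep the same distribution, but let $p\ge2n$ and $\delta=\{(\log p)/n\}^{1/2}\to0$. The numerical work of Battey (2019) uses the pilot

$$
\hat\Sigma^+=(1-\delta)S_n+\delta\,{\rm diag}(S_n).
$$

With probability tending to one, every diagonal entry of $S_n$ is at most 2. On that event, $\hat\Sigma^+\preceq S_n+2\delta I$ and ${\rm tr}(\hat\Sigma^+)\le2p$. Since $S_n$ has rank at most $p/2$, at least half the eigenvalues of $\hat\Sigma^+$ are at most $2\delta$. Using $\log x\le x$ for the others gives, once $2\delta<1$,

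$$
\min_u(\log\hat\Sigma^+)_{uu}\le p^{-1}{\rm tr}(\log\hat\Sigma^+)\le\tfrac12\log(2\delta)+2\to-\infty .
$$

This pilot therefore violates Condition 1, and its elementwise error on the logarithmic scale diverges in probability, although $\log\Sigma^*=0$. This asymptotic conclusion does not contradict the finite-sample comparisons reported in that paper.
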